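# A short convergence proof for Zhang's modified proximal point algorithm with errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang proved weak convergence of an inexact proximal point algorithm with a half-space projection, for a maximal monotone operator that has a zero in a Hilbert space. The proximal parameters are bounded away from zero and the relative error tolerances are square summable. We give a short, self-contained proof in which the errors enter the distance estimates only through the triangle inequality. The conditions on the relaxation parameters $\beta_k\in(0,1]$ and $\rho_k\in[0,2]$ are also weakened: it suffices that $\beta_k\max\{1,\rho_k\}$ stay in a compact subinterval of $(0,2)$.

*Keywords:* Proximal point algorithm; Relative error; Maximal monotone operator; Weak convergence

## 1. Introduction and preliminaries

Let $\mathcal H$ be a real Hilbert space and $M$ a set-valued maximal monotone operator on $\mathcal H$. We seek a point $x\in\mathcal H$ with

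$$0\in M(x), \tag{1.1}$$

and assume throughout that the set $S$ of such points is nonempty. We fix numbers $\lambda_k$ with $\inf_k\lambda_k>0$ and write $J_k=(I+\lambda_kM)^{-1}$.

In 1976, Rockafellar [8] proved that the iteration $x^{k+1}\approx J_k(x^k)$ converges weakly to a solution of (1.1) if its errors are summable. In 1992, Eckstein and Bertsekas [2] obtained the same conclusion for the relaxed iteration

$$x^{k+1}=(1-\gamma_k)x^k+\gamma_kz^k,\qquad \sum_k\|z^k-J_k(x^k)\|<\infty, \tag{1.2}$$

where $0<\inf_k\gamma_k\le\sup_k\gamma_k<2$.

In 1999, Solodov and Svaiter [10] admitted a fixed relative error by projecting the current iterate onto a hyperplane that separates it from $S$; see [5] for a recent extension. In 2001, Han and He [4] introduced the criterion

$$y^k=J_k(x^k+e^k),\qquad \|e^k\|\le\eta_k\|x^k-y^k\|,\qquad \sum_k\eta_k^2<\infty, \tag{1.3}$$

which Yang and He [11] later combined with relaxation and a projection onto a fixed convex set.

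In 2012, Zhang [13] used a moving half-space in place of the fixed set, obtaining Algorithm 2.1 below. The main result of that paper, [13, Theorem 2.1], asserts weak convergence to a point of $S$ under (1.3) and the conditions

$$0<c\le\beta_k\le d<1,\qquad 0<\inf_k\rho_k\le\sup_k\rho_k<2. \tag{1.4}$$

Its proof, the only earlier one we know of, rests on a recursion of quasi-Fejér type (cf. [1]) for the squared distance to a solution.

Our proof replaces that recursion by two observations. First, $x^{k+1}$ lies within $\|e^k\|$ of an *exact* relaxed proximal step taken from $x^k+e^k$. This removes the projection and merges $\beta_k$ and $\rho_k$ into one parameter. Second, the distance to a solution and the past residuals can be combined into one Euclidean norm, which grows by at most $2\|e^k\|$ per step. The Cauchy–Schwarz inequality shows that this norm converges, and the classical closing argument then applies. No convergence theorem or lemma on numerical sequences is quoted.

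We use three textbook facts. Here $P_X$ is the metric projection onto a nonempty closed convex set $X\subset\mathcal H$.

1. $w=P_X(x)$ if and only if $w\in X$ and $\langle x-w,z-w\rangle\le0$ for all $z\in X$.
2. $P_X$ is nonexpansive, that is, 1-Lipschitz.
3. A bounded sequence in $\mathcal H$ has a weakly convergent subsequence. If all such subsequences have the same limit, the whole sequence converges weakly to it.

**Definition 1.1.** The operator $M$ is *monotone* if $\langle a-b,x-y\rangle\ge0$ whenever $a\in M(x)$ and $b\in M(y)$. It is *maximal monotone* if, in addition, $I+\lambda M$ is onto for every $\lambda>0$.

This is the definition used in [13]. By Minty's theorem [6], it is equivalent to maximality of the graph among monotone graphs.

## 2. Algorithm and convergence

We recall Zhang's method, admitting also the endpoint $\rho_k=2$.

**Algorithm 2.1** ([13]). Start from any $x^0\in\mathcal H$ and repeat the following for $k=0,1,\dots$

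*Step 1.* Compute $y^k=J_k(x^k+e^k)$, where $e^k\in\mathcal H$ is the error.

*Step 2.* With $K_k=\{z\in\mathcal H:\langle x^k+e^k-y^k,z-y^k\rangle\le0\}$, $\beta_k\in(0,1]$ and $\rho_k\in[0,2]$, put

$$x^{k+1}=(1-\beta_k)x^k+\beta_kP_{K_k}\big(x^k-\rho_k(x^k-y^k)\big).$$

**Theorem 2.1.** *Let $M$ be maximal monotone, $S\ne\emptyset$ and $\inf_k\lambda_k>0$. Suppose that in Algorithm 2.1*

(i) *$\|e^k\|\le\eta_k\|x^k-y^k\|$, where $\eta_k\ge0$ and $\sum_k\eta_k^2<\infty$;*

(ii) *the numbers $\gamma_k=\beta_k\max\{1,\rho_k\}$ satisfy $0<\inf_k\gamma_k\le\sup_k\gamma_k<2$.*

*Then $\{x^k\}$ converges weakly to a point of $S$.*

**Proof.** Put $\mu=\inf_k\gamma_k(2-\gamma_k)>0$ and

$$u^k=x^k+e^k,\qquad v^k=u^k-y^k,\qquad w^k=u^k-\gamma_kv^k.$$

Then $v^k/\lambda_k\in M(y^k)$ and $K_k=\{z:\langle v^k,z-y^k\rangle\le0\}$.

*Step 1. The iterate $x^{k+1}$ lies within $\|e^k\|$ of $w^k$.* Hold $y^k$ and $K_k$ fixed. The map

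$$T(z)=(1-\beta_k)z+\beta_kP_{K_k}\big(y^k+(1-\rho_k)(z-y^k)\big)$$

sends $x^k$ to $x^{k+1}$, and it is nonexpansive because $|1-\rho_k|\le1$. The point $y^k+(1-\rho_k)v^k$ belongs to $K_k$ if $\rho_k\ge1$, and projects onto $y^k$ otherwise. In both cases its projection is $u^k-\max\{1,\rho_k\}v^k$. Thus $T(u^k)=w^k$, and

$$\|x^{k+1}-w^k\|\le\|x^k-u^k\|=\|e^k\|. \tag{2.1}$$

*Step 2. For each $p\in S$, the sequence $N_k(p)=f_k(x^k)$ has a finite limit, where*

$$f_k(z)=\Big(\|z-p\|^2+\mu\sum_{j<k}\|v^j\|^2\Big)^{1/2}.$$

Monotonicity gives $\langle v^k,y^k-p\rangle\ge0$, that is, $\langle v^k,u^k-p\rangle\ge\|v^k\|^2$. Hence

$$\|w^k-p\|^2\le\|u^k-p\|^2-\gamma_k(2-\gamma_k)\|v^k\|^2, \tag{2.2}$$

and so $f_{k+1}(w^k)\le f_k(u^k)$. Each $f_k$ is 1-Lipschitz, by the triangle inequality in $\mathcal H\times\mathbb R$. Writing $N_k$ for $N_k(p)$ and using (2.1), we get

$$N_{k+1}\le f_{k+1}(w^k)+\|e^k\|\le f_k(u^k)+\|e^k\|\le N_k+2\|e^k\|. \tag{2.3}$$

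By (i), $\|e^k\|\le\eta_k(\|v^k\|+\|e^k\|)$, so $\|e^k\|\le2\eta_k\|v^k\|$ for all large $k$. For large $m$ and all $n>m$, (2.3) and the Cauchy–Schwarz inequality therefore give

$$N_n-N_m\le4\sum_{k=m}^{n-1}\eta_k\|v^k\|\le\tau_mN_n,\qquad \tau_m=4\Big(\frac1\mu\sum_{k\ge m}\eta_k^2\Big)^{1/2}. \tag{2.4}$$

Since $\tau_m\to0$, we have $\limsup_nN_n\le N_m/(1-\tau_m)<\infty$ for all large $m$. Taking the lower limit in $m$ shows that $\{N_k\}$ converges.

*Step 3. The sequence $\{x^k\}$ converges weakly to a point of $S$.* By Step 2, $\{x^k\}$ is bounded and $\sum_k\|v^k\|^2<\infty$. Hence $v^k/\lambda_k$, $e^k$ and $x^k-y^k=v^k-e^k$ all tend to zero in norm.

Let $p$ be the weak limit of a subsequence of $\{x^k\}$. Since $I+M$ is onto, there is a point $z$ with $p-z\in M(z)$. By monotonicity,

$$\big\langle v^k/\lambda_k-(p-z),\,y^k-z\big\rangle\ge0.$$

Along the subsequence, the left side tends to $-\|p-z\|^2$. Thus $z=p$, and $p\in S$.

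If $q$ is also a weak subsequential limit, then $q\in S$ as well, and by Step 2

$$N_k(p)^2-N_k(q)^2=2\langle x^k,q-p\rangle+\|p\|^2-\|q\|^2$$

converges. Comparing its limits along the two subsequences gives $\langle p,q-p\rangle=\langle q,q-p\rangle$, so $p=q$. Fact 3 finishes the proof. $\square$

**Corollary 2.2.** *Let $M$ be maximal monotone, $S\neq\emptyset$ and $\inf_k\lambda_k>0$. If (1.3) holds and $0<c\le\beta_k\le d<1$, then the iterates of Algorithm 2.1 converge weakly to a point of $S$ for every choice of $\rho_k\in[0,2]$.*

**Proof.** We have $c\le\gamma_k\le2d<2$, so Theorem 2.1 applies. $\square$

This contains [13, Theorem 2.1] in full and shows that the second condition in (1.4) can be omitted. The further results of [13], which concern $\rho_k\equiv0$ under other error criteria, are not treated here.

**Remark 2.3.** The proof in [13] expands the squared distance at $x^k$, which produces a term $\langle y^k-p,e^k\rangle$. That term is split in two and estimated with a Young inequality whose weight depends on $\eta_k$ and $\rho_k$. An infinite product then gives boundedness, and a separate summation gives $x^k-y^k\to0$. Expanding at $u^k$, as in (2.2), produces no error term. The single estimate (2.4) then supplies boundedness, the decay of the residuals and the limit needed for uniqueness.

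The uniqueness argument in [13] also selects an iterate that is close *in norm* to a weak cluster point. In infinite dimensions such an iterate need not exist. Indeed, by (2.1), the admissible choice $e^k=0$, $\beta_k=2/3$, $\rho_k=3/2$ gives $x^{k+1}=J_k(x^k)$. In Güler's example [3], this sequence converges weakly but not strongly, so its nonincreasing distance to the weak limit stays bounded away from zero. That argument can be repaired with the standard quasi-Fejér lemmas [1]; Step 3 above does not need them.

**Remark 2.4.** Several ingredients of our proof are classical. Inequality (2.2) is the usual estimate for an exact relaxed proximal step [2]. Step 3 combines Minty's device [6] with the uniqueness argument associated with Opial [7] and used by Rockafellar [8]. Absorbing $\tau_mN_n$ into the left side of (2.4) is a small-gain argument in the sense of Zames [12]. Schmidt, Le Roux and Bach [9] likewise treat inexact proximal methods by summing first and then solving for the unknown bound. What we have not found in earlier work is the reduction (2.1) and the treatment of criterion (1.3) by (2.3)–(2.4).

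**Remark 2.5.** The proof also explains why square-summable tolerances suffice. Under the hypotheses of Theorem 2.1, both $\{\eta_k\}$ and $\{\|v^k\|\}$ are square summable, so $\sum_k\|e^k\|<\infty$. The map $G_k=(1-\gamma_k)I+\gamma_kJ_k$ is a convex combination of the nonexpansive maps $I$ and $2J_k-I$, and $w^k=G_k(u^k)$. Hence (2.1) yields

$$\|x^{k+1}-G_k(x^k)\|\le2\|e^k\|.$$

Since $\inf_k\gamma_k>0$, every sequence covered by Theorem 2.1 turns out to satisfy the Eckstein–Bertsekas scheme (1.2).
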